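\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Kolmogorov's inequality under finite $\alpha$-th moments]
{Kolmogorov's inequality with constant one under finite $\alpha$-th moments, $\alpha\in(1,2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the summands have only $\alpha$-th moments with $\alpha\in(1,2)$, the usual substitute for the inequalities of Chebyshev and Kolmogorov comes from the von Bahr--Esseen moment inequality, whose constant is necessarily larger than one. We prove that the tail bound needs no such constant: for independent centered summands, $\PP(\max_k|S_k|\ge t)\le t^{-\alpha}\sum_k\E|X_k|^{\alpha}$. The inequality is sharp. It holds in Hilbert spaces, for non-decreasing boundaries, and with $\min\{x,x^2\}$ in place of $x^\alpha$. As an application, we determine the worst-case deviation of the empirical mean at confidence $1-2\epsilon$ up to a factor $1+O(\epsilon)$ for every sample size, where the bounds of Chen, Jin, Li and Xu \cite{CJLX} differ by a factor $3^{1/\alpha}$. For martingales the inequality is false. We determine the best constant in that case, and show that it tends to $1/\log 2$ as $\alpha\downarrow1$.
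\end{abstract}

\maketitle

\section{Introduction}

Consider the empirical mean $\bar X$ of $n$ independent observations from a distribution with mean $m$ and $\alpha$-th central moment $v$, where $\alpha\in(1,2)$. Chen, Jin, Li and Xu \cite{CJLX} extended Catoni's ${\rm M}$-estimator \cite{C12} to this setting, and measured its advantage against the worst-case deviation of $\bar X$ at confidence $1-2\epsilon$. By \cite[Lemmas 3.1 and 3.2]{CJLX}, for small $\epsilon$ this deviation lies between
\begin{equation}\label{old}
\Big(\frac{v}{3\epsilon n^{\alpha-1}}\Big)^{\frac1\alpha}\Big(1-\frac{3e\epsilon}{n}\Big)^{\frac{n-1}{\alpha}}
\qquad\text{and}\qquad
\Big(\frac{v}{\epsilon n^{\alpha-1}}\Big)^{\frac1\alpha}.
\end{equation}
The constants on the side of the robust estimator have since been refined, see \cite{BFLS,PZ}. On the side of $\bar X$, the upper bound in \eqref{old} contains a factor $2^{1/\alpha}$ which is needed neither at $\alpha=1$, by Markov's inequality, nor at $\alpha=2$, by Chebyshev's. We ask whether any factor is needed in between.

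The factor comes from the inequality of von Bahr and Esseen \cite{VE}. If $S_k=X_1+\dots+X_k$ is a sum of independent centered random variables, or more generally a martingale, then
\begin{equation}\label{vbe}
\E|S_n|^\alpha\le C\sum_{k=1}^n\E|X_k|^\alpha
\end{equation}
with $C=2$, and one may take $C=1$ for independent symmetric summands. Pinelis \cite{P15} found that the best constant for martingales is
\begin{equation}\label{pinelis}
C_\alpha=\max_{0\le s\le1}\big\{(1-s)^\alpha-s^\alpha+\alpha s^{\alpha-1}\big\},
\end{equation}
which decreases from $2$ to $1$ as $\alpha$ increases from $1$ to $2$. For general convex moment functions with concave derivative, the constant $2$ is optimal \cite{AR}. By the maximal inequalities of Doob and Chow \cite{Chow}, these results give versions of the Kolmogorov and H\'ajek--R\'enyi \cite{HR} inequalities with the same constants. This route cannot lead to the constant one, because \eqref{vbe} with $C=1$ fails even for i.i.d. summands (Remark \ref{r:moment}).

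We show that, nevertheless, all independent centered summands satisfy
\begin{equation}\label{intro}
\PP\Big(\max_{k\le n}|S_k|\ge t\Big)\le\sum_{k=1}^n\E\min\Big\{\frac{|X_k|}{t},\frac{|X_k|^2}{t^2}\Big\}\le\frac1{t^\alpha}\sum_{k=1}^n\E|X_k|^\alpha .
\end{equation}
The summands may take values in a Hilbert space, and the level $t$ may increase with $k$ (Theorem \ref{main1}). As far as we know, the constant one is new even for real summands and without the maximum. It follows that the worst-case deviation of $\bar X$ is $(v/(2\epsilon n^{\alpha-1}))^{1/\alpha}$, up to a factor between $(1-4\epsilon)^{1/\alpha}$ and $1$.

The proof has two steps. Kolmogorov's argument follows the second moment of the paths that have not yet crossed the boundary. Without a variance, rare large jumps can move all these paths in one direction, through the drift that compensates the jumps. In the first step, we bound the resulting displacement by the expected overshoot of the paths that have already crossed. In the second, we use this overshoot to normalize Kolmogorov's quadratic functional, and show that each summand lowers the ratio by at most its own term in \eqref{intro}.

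\vskip 3mm

A martingale can choose the direction of the drift path by path, and then \eqref{intro} fails. We determine the best constant $K_\alpha$ in the martingale version of \eqref{intro}, in terms of an initial value problem on $[0,1]$ (Theorem \ref{main2}). Here we use Burkholder's method of special functions \cite{B91,O12}; the work lies in finding and verifying the function. We obtain
\[
1<K_\alpha<C_\alpha\quad\text{for all }\alpha\in(1,2),\qquad\lim_{\alpha\downarrow1}K_\alpha=\frac1{\log2}.
\]
Thus independent sums and martingales, which obey the same sharp inequality at $\alpha=1$ and at $\alpha=2$, have different best constants at every exponent in between.

\vskip 3mm

Section \ref{s:ind} contains the inequality for independent summands. Section \ref{s:emp} applies it to the empirical mean, and Section \ref{s:mart} treats martingales.

\section{A generalized Kolmogorov inequality and its proof}\label{s:ind}

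Let $H$ be a real separable Hilbert space with norm $|\cdot|$. Let $X_1,\dots,X_n$ be independent integrable $H$-valued random variables with mean zero, and let $S_k=X_1+\dots+X_k$, $S_0=0$. Fix numbers $0<b_1\le\dots\le b_n$ and put $b_0=b_1$. We write $a_+=\max\{a,0\}$ and
\[
\omega(x)=\min\{x,x^2\},\qquad x\ge0.
\]
The normalized sums $Y_k=S_k/b_k$ satisfy
\begin{equation}\label{rec}
Y_k=\lambda_kY_{k-1}+\xi_k,\qquad\text{where}\quad \lambda_k=\frac{b_{k-1}}{b_k}\in(0,1],\quad\xi_k=\frac{X_k}{b_k}.
\end{equation}
Let $A_k$ be the event that $|Y_j|<1$ for all $j\le k$, and define
\[
U_k=\E\big[(1-|Y_k|^2)\one_{A_k}\big],\qquad
L_k=1+\sum_{j=1}^k\E\big[(|Y_j|-1)_+\one_{A_{j-1}}\big],\qquad
s_k=\sum_{j=1}^k\E\,\omega(|\xi_j|).
\]
So $L_k-1$ is the expected overshoot at the first crossing, counted up to time $k$. Our aim is the bound $U_k/L_k\ge1-s_k$. We begin by comparing the mean of the surviving paths with the overshoot.

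\begin{lemma}\label{l:mean}
For $0\le k\le n$, we have $\PP(A_k)+\big|\E[Y_k\one_{A_k}]\big|\le L_k$.
\end{lemma}

\begin{proof}
For $k=0$ both sides equal one. For $k\ge1$, let $D_k=A_{k-1}\setminus A_k$. Since $\E[\xi_k\one_{A_{k-1}}]=0$, the recursion \eqref{rec} gives
\[
\E[Y_k\one_{A_k}]=\lambda_k\E[Y_{k-1}\one_{A_{k-1}}]-\E[Y_k\one_{D_k}].
\]
Together with $\PP(A_k)=\PP(A_{k-1})-\PP(D_k)$, this yields
\[
\PP(A_k)+\big|\E[Y_k\one_{A_k}]\big|\le\PP(A_{k-1})+\big|\E[Y_{k-1}\one_{A_{k-1}}]\big|+\E\big[(|Y_k|-1)\one_{D_k}\big].
\]
The last term is $L_k-L_{k-1}$, and the lemma follows by induction.
\end{proof}

The next lemma describes the effect of one summand. It is where independence, rather than the martingale property, is used.

\begin{lemma}\label{l:step}
Let $W$ and $\xi$ be independent $H$-valued random variables with $|W|\le1$, $\E|\xi|<\infty$ and $\E\xi=0$. Put $\mu=|\E W|$. Then, for every $\rho\le1-\mu$,
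\[
\E(1-|W+\xi|^2)_+-\rho\,\E(|W+\xi|-1)_+\ge\E(1-|W|^2)-(1+\mu)\,\E\,\omega(|\xi|).
\]
\end{lemma}

\begin{proof}
It is enough to treat $\rho=1-\mu$. The function
\[
\chi(r)=(r-1)_+(r+\mu)=(r-1)_+^2+(1+\mu)(r-1)_+
\]
is convex and non-decreasing on $\R$. For $r\ge0$ we have the identity
\[
G(r):=(1-r^2)_+-(1-\mu)(r-1)_+=1-r^2+\chi(r).
\]
Fix $h\in H$. By Jensen's inequality,
\[
\E\chi(|W+h|)\ge\chi(|\E W+h|)\ge\chi(|h|-\mu)=|h|\,(|h|-1-\mu)_+ .
\]
Expanding $|W+h|^2$, we obtain
\begin{align*}
\E G(|W+h|)&\ge\E(1-|W|^2)-2\langle\E W,h\rangle-|h|\min\{|h|,1+\mu\}\\
&\ge\E(1-|W|^2)-2\langle\E W,h\rangle-(1+\mu)\,\omega(|h|).
\end{align*}
Both sides grow at most linearly in $|h|$, so we may integrate in $h$ against the law of $\xi$. The inner product has mean zero, and the claim follows.
\end{proof}

\begin{lemma}\label{l:inv}
For $0\le k\le n$, we have $U_k\ge(1-s_k)L_k$.
\end{lemma}

\begin{proof}
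There is equality for $k=0$. Assume the claim for $k-1$ and put $\rho=1-s_k$. Since $U_k\ge0$, we may suppose that $\rho>0$. Then $U_{k-1}>0$, so $q=\PP(A_{k-1})>0$.

Conditionally on $A_{k-1}$, the variables $W=\lambda_kY_{k-1}$ and $\xi_k$ are independent, $|W|<1$, and the law of $\xi_k$ is unchanged. Let $\mu=|\E[W\mid A_{k-1}]|$. Lemma \ref{l:mean} gives
\begin{equation}\label{qmu}
q(1+\mu)\le L_{k-1}.
\end{equation}
By the induction hypothesis, $\lambda_k\le1$, Jensen's inequality and \eqref{qmu},
\begin{equation}\label{chain}
(1-s_{k-1})L_{k-1}\le U_{k-1}\le q\,\E\big[1-|W|^2\mid A_{k-1}\big]\le q(1-\mu^2)\le(1-\mu)L_{k-1}.
\end{equation}
Hence $\rho\le1-s_{k-1}\le1-\mu$, and Lemma \ref{l:step} applies under the conditional law. Multiplying its conclusion by $q$, and using \eqref{qmu} and \eqref{chain} again, we get
\[
U_k-\rho(L_k-L_{k-1})\ge(1-s_{k-1})L_{k-1}-(s_k-s_{k-1})L_{k-1}=\rho L_{k-1}.
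\]
This says that $U_k\ge\rho L_k$.
\end{proof}

These lemmas lead to our first theorem.

\begin{theorem}\label{main1}
Let $X_1,\dots,X_n$ be independent integrable $H$-valued random variables with mean zero, and let $0<b_1\le\dots\le b_n$. Then
\begin{equation}\label{HR}
\PP\big(|S_k|\ge b_k\text{ for some }k\le n\big)\le\sum_{k=1}^n\E\,\omega\Big(\frac{|X_k|}{b_k}\Big).
\end{equation}
In particular, for $\alpha\in(1,2)$ and $t>0$,
\begin{equation}\label{kolm}
\PP\Big(\max_{k\le n}|S_k|\ge t\Big)\le\frac1{t^\alpha}\sum_{k=1}^n\E|X_k|^\alpha .
\end{equation}
Equality holds in \eqref{kolm} if and only if $|X_k|\in\{0,t\}$ almost surely for every $k$, and at most one $X_k$ is not almost surely zero.
\end{theorem}

\begin{remark}
Let $f(0)=0$, and let $f$ be positive on $(0,\infty)$ with $f(x)/x$ non-decreasing and $f(x)/x^2$ non-increasing. This is the class of functions in Chung's strong law of large numbers \cite{Chung}. Since $\omega(x/b)\le f(x)/f(b)$, the probability in \eqref{HR} is at most $\sum_k\E f(|X_k|)/f(b_k)$. By monotone convergence, these bounds also hold for infinite sequences.
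\end{remark}

\begin{proof}[Proof of Theorem \ref{main1}]
The right side of \eqref{HR} is $s_n$, so we may assume that $s_n<1$. Lemma \ref{l:inv} and $L_n\ge1$ then give
\[
\PP(A_n)\ge U_n\ge(1-s_n)L_n\ge1-s_n,
\]
which is \eqref{HR}. Since $\omega(x)\le x^\alpha$, we get \eqref{kolm}.

We have $\omega(x)=x^\alpha$ only for $x\in\{0,1\}$, so equality in \eqref{kolm} forces $|X_k|\in\{0,t\}$ almost surely. In that case put $p_k=\PP(X_k\ne0)$. The level $t$ is reached at the first non-zero summand, so the two sides of \eqref{kolm} are $1-\prod_k(1-p_k)$ and $\sum_kp_k$. They agree exactly when at most one $p_k$ is positive.
\end{proof}

\begin{remark}
The linear part of $\omega$ is sharp as well. Let $a\ge2$ and $X_k=aB_k-1/n$, where the $B_k$ are independent Bernoulli variables with mean $1/(an)$. Then $\PP(S_n=-1)\ge1-1/a$, whereas $\sum_k\E\,\omega(|X_k|)\le1+1/n$. Here the boundary is reached by the drift alone.
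\end{remark}

\begin{remark}\label{r:moment}
The corresponding moment inequality is false. Let $\lambda\in(0,1)$ and $X_k=B_k-\lambda/n$, where the $B_k$ are independent Bernoulli variables with mean $\lambda/n$. As $n\to\infty$, we have $\sum_k\E|X_k|^\alpha\to\lambda$, while
\[
\liminf_{n\to\infty}\E|S_n|^\alpha\ge e^{-\lambda}\big(\lambda^\alpha+\lambda(1-\lambda)^\alpha\big)=\lambda+\lambda^\alpha+O(\lambda^2).
\]
So for small $\lambda$ and large $n$ there is a $t$ with $\sum_k\E|X_k|^\alpha<t^\alpha<\E|S_n|^\alpha$.

This example also shows that \eqref{kolm} fails in the Banach space $\ell_\alpha$. Take $N$ independent copies of the sequence, multiplied by $N^{-1/\alpha}$, as coordinates. By the law of large numbers, the left side of \eqref{kolm} tends to one as $N\to\infty$. The right side does not depend on $N$ and is less than one.
\end{remark}

\section{The worst-case deviation of the empirical mean}\label{s:emp}

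In this section $X_1,\dots,X_n$ are i.i.d. real random variables with mean $m$ and $\E|X_1-m|^\alpha\le v$, where $\alpha\in(1,2)$ and $v>0$. We write $\bar X_k=(X_1+\dots+X_k)/k$ and $\bar X=\bar X_n$. Let $r_n(\epsilon)$ be the infimum of the numbers $\eta$ such that $\PP(|\bar X-m|\ge\eta)\le2\epsilon$ for all such distributions, and put
\[
\eta_n(\epsilon)=\Big(\frac{v}{2\epsilon n^{\alpha-1}}\Big)^{\frac1\alpha}.
\]

\subsection{Upper bounds}

\begin{lemma}\label{l:up}
Let $\epsilon\in(0,\frac12)$. With probability at least $1-2\epsilon$, we have $|\bar X_k-m|<\frac nk\,\eta_n(\epsilon)$ for all $k\le n$. In particular, $r_n(\epsilon)\le\eta_n(\epsilon)$.
\end{lemma}

\begin{proof}
Apply \eqref{kolm} to the variables $X_k-m$ with $t=n\eta_n(\epsilon)$. The right side is at most $nv/t^\alpha=2\epsilon$.
\end{proof}

The same bound holds for observations in a Hilbert space, with the same proof.

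\subsection{Lower bounds}

For the converse we use the three-point distribution that Catoni \cite{C12} used for $\alpha=2$.

\begin{lemma}\label{l:low}
For $\epsilon\in(0,\frac18)$ and $n\ge1$, we have $r_n(\epsilon)\ge(1-4\epsilon)^{1/\alpha}\eta_n(\epsilon)$.
\end{lemma}

\begin{proof}
Let $\eta=(1-4\epsilon)^{1/\alpha}\eta_n(\epsilon)$ and $\lambda=v/(n^{\alpha-1}\eta^\alpha)=2\epsilon/(1-4\epsilon)<\frac12$. Let $X_1$ take each of the values $\pm n\eta$ with probability $\lambda/(2n)$, and the value $0$ otherwise. Then $m=0$ and $\E|X_1|^\alpha=v$. If exactly one observation is non-zero, then $|\bar X|=\eta$. Therefore
\[
\PP(|\bar X|\ge\eta)\ge\lambda\Big(1-\frac\lambda n\Big)^{n-1}\ge\lambda(1-\lambda)=2\epsilon\,\frac{1-6\epsilon}{(1-4\epsilon)^2}>2\epsilon,
\]
where the last step uses $\epsilon<\frac18$.
\end{proof}

By Lemmas \ref{l:up} and \ref{l:low}, $r_n(\epsilon)/\eta_n(\epsilon)\to1$ as $\epsilon\to0$, uniformly in $n$ and $\alpha$.

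\section{Martingales whose increments have finite $\alpha$-th moment}\label{s:mart}

We now allow $X_1,\dots,X_n$ to be any $H$-valued martingale difference sequence. The notation $S_k$, $b_k$, $Y_k$, $\lambda_k$, $\xi_k$, $A_k$ is that of Section \ref{s:ind}, and $\alpha\in(1,2)$.

\subsection{Main results for martingales}

Consider the following problem, which is solved from $x=1$ towards $x=0$:
\begin{equation}\label{ode}
-g'(x)=\min_{x\le y\le1}\frac{(x+y)^\alpha+g(y)-g(x)}{x+y}\quad(0<x\le1),\qquad g(1)=0.
\end{equation}
By Lemma \ref{l:ode} below, it has a unique solution $g_\alpha$, which extends to $[0,1]$ with $g_\alpha(0)>0$. Let $x_*=0.2748\ldots$ be the unique root in $(0,\frac12)$ of $2x=1+\log\frac{1+x}2$. Define
\[
K_\alpha=\frac1{g_\alpha(0)},\qquad K_*=\frac1{1-x_*-x_*^2}=1.539\ldots
\]

\begin{theorem}\label{main2}
For every $H$-valued martingale difference sequence and all $0<b_1\le\dots\le b_n$,
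\begin{align}
\PP\big(|S_k|\ge b_k\text{ for some }k\le n\big)&\le K_\alpha\sum_{k=1}^n\frac{\E|X_k|^\alpha}{b_k^\alpha},\label{m1}\\
\PP\big(|S_k|\ge b_k\text{ for some }k\le n\big)&\le K_*\sum_{k=1}^n\E\,\omega\Big(\frac{|X_k|}{b_k}\Big).\label{m2}
\end{align}
The constants $K_\alpha$ and $K_*$ are the smallest ones valid for all $n$, even when $H=\R$ and $b_k=1$ for all $k$.
\end{theorem}

We do not have a closed formula for $K_\alpha$, but it can be enclosed between explicit bounds. Put
\[
\bar g(x)=(1+x)\int_x^1(1+s)^{\alpha-2}\,ds,\qquad\vartheta=(\alpha-1)^{\frac1{2-\alpha}},\qquad x_\alpha=\frac{\vartheta}{2-\vartheta}.
\]

\begin{corollary}\label{explicit}
For every $\alpha\in(1,2)$,
\begin{equation}\label{encl}
1<\frac{\alpha-1}{2^{\alpha-1}-1}\le K_\alpha\le\frac1{\bar g(x_\alpha)-\frac12x_\alpha\bar g'(x_\alpha)}.
\end{equation}
Moreover, $K_\alpha<C_\alpha$, and $K_\alpha\to1/\log2$ as $\alpha\downarrow1$.
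\end{corollary}

For example, \eqref{encl} gives $1.207<K_{3/2}<1.226$, while $C_{3/2}=1.306\ldots$

\subsection{Proofs of Theorem \ref{main2} and Corollary \ref{explicit}}

The first lemma is the form of Burkholder's method that we need. Let $\kappa$ be one of the functions $x^\alpha$ and $\omega(x)$. Let $g:\R\to[0,\infty)$ be even, non-increasing on $[0,\infty)$, zero outside $(-1,1)$, and continuously differentiable on $[-1,1]$, with $g(0)>0$. For $|x|\le1$ and $z\in\R$, set
\begin{equation}\label{Phi}
\Phi(x,z)=\kappa(|z-x|)+g(z)-g(x)-g'(x)(z-x).
\end{equation}
Note that $\Phi(-x,-z)=\Phi(x,z)$ and $\Phi(x,x)=0$.

\begin{lemma}\label{l:burk}
{\rm(i)} If $\Phi(x,z)\ge0$ for all $x\in[0,1)$ and $z\in\R$, then
\[
1-\PP(A_n)\le\frac1{g(0)}\sum_{k=1}^n\E\,\kappa(|\xi_k|).
\]
{\rm(ii)} If $(S_k)$ is a martingale with values in $[-1,1]$, $S_0=0$ and $|S_n|=1$, then
\[
\sum_{k=1}^n\E\,\kappa(|X_k|)=g(0)+\sum_{k=1}^n\E\,\Phi(S_{k-1},S_k).
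\]
\end{lemma}

\begin{proof}
(i) Let $w,w'\in H$ with $x=|w|<1$ and $r=|w'|$. Write $w=xe$ with a unit vector $e$, and put $t=\langle e,w'\rangle\in[-r,r]$. Then
\begin{multline*}
\kappa(|w'-w|)+g(|w'|)-g(|w|)-g'(x)\langle e,w'-w\rangle\\
=\kappa\big(\sqrt{r^2+x^2-2xt}\,\big)+g(r)-g(x)-g'(x)(t-x).
\end{multline*}
The right side is concave in $t$, because $s\mapsto\kappa(\sqrt s)$ is concave. At $t=\pm r$ it equals $\Phi(x,\pm r)$, so it is non-negative.

We apply this on $A_{k-1}$ with $w=\lambda_kY_{k-1}$ and $w'=Y_k$. The inner product term has mean zero by the martingale property. Since $g(\lambda_k|Y_{k-1}|)\ge g(|Y_{k-1}|)$, we obtain
\[
\E\big[g(|Y_k|)\one_{A_k}\big]=\E\big[g(|Y_k|)\one_{A_{k-1}}\big]\ge\E\big[g(|Y_{k-1}|)\one_{A_{k-1}}\big]-\E\,\kappa(|\xi_k|).
\]
Summing over $k$ and using $g\le g(0)$ gives $g(0)\PP(A_n)\ge g(0)-\sum_k\E\,\kappa(|\xi_k|)$.

(ii) Substitute $(x,z)=(S_{k-1},S_k)$ in \eqref{Phi}, take expectations and sum over $k$.
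\end{proof}

We next study \eqref{ode}. For $0<x<1$, we denote by $y(x)$ a point at which the minimum in \eqref{ode} is attained.

\begin{lemma}\label{l:ode}
Problem \eqref{ode} has a unique solution $g_\alpha\in C^1(0,1]$, and it extends to $C^1[0,1]$. The function $p=-g_\alpha'$ has the following properties.

{\rm(i)} $p(0)=0$, and $0<p(x)\le(2x)^{\alpha-1}$ for $x\in(0,1]$. In particular, $\int_0^yp(s)\,ds\le y^\alpha$ for $y\in[0,1]$.

{\rm(ii)} $y(x)>x$ for all $x\in(0,1)$.

{\rm(iii)} $p$ is concave on $[0,1]$, and for almost every $x$,
\begin{equation}\label{pprime}
\alpha(1+x)^{\alpha-2}\le p'(x)\le\alpha(2x)^{\alpha-2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. For $g\in C[\delta,1]$, the right side of \eqref{ode} is a continuous function on $[\delta,1]$. Let $Tg(x)$ be its integral over $[x,1]$. Since the denominator is at least $2\delta$,
\[
|Tg(x)-T\tilde g(x)|\le\frac1\delta\int_x^1\max_{[s,1]}|g-\tilde g|\,ds .
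\]
Hence $T^j$ has Lipschitz constant at most $\delta^{-j}/j!$ in the uniform norm, and $T$ has a unique fixed point. As $\delta$ is arbitrary, \eqref{ode} has a unique solution on $(0,1]$.

Write $Q(x,y)$ for the quotient in \eqref{ode} with $g=g_\alpha$, so that $p(x)=\min_{x\le y\le1}Q(x,y)$. Differentiation gives
\begin{equation}\label{dQ}
\partial_xQ=\alpha(x+y)^{\alpha-2}-\frac{Q-p(x)}{x+y},\qquad
\partial_yQ=\alpha(x+y)^{\alpha-2}-\frac{Q+p(y)}{x+y}.
\end{equation}

(i) We have $p(x)\le Q(x,x)=(2x)^{\alpha-1}$. Since $2^{\alpha-1}\le\alpha$, it follows that
\[
g_\alpha(x)-g_\alpha(y)\le\int_0^y(2s)^{\alpha-1}\,ds\le y^\alpha\qquad\text{for }0<x\le y\le1.
\]
Thus $Q>0$, and so $p>0$. The two bounds on $p$ give the $C^1$ extension, with $p(0)=0$.

(ii) Suppose that $y=x$ is a minimizer. Then $Q(x,x)=p(x)=(2x)^{\alpha-1}$, and \eqref{dQ} gives $\partial_yQ(x,x)=(\alpha-2)(2x)^{\alpha-2}<0$. This contradicts minimality.

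(iii) Let $x_0\in(0,1)$, $y_0=y(x_0)>x_0$ and $\sigma=\alpha(x_0+y_0)^{\alpha-2}$. On $(0,y_0]$ we have $p\le Q(\cdot,y_0)$, with equality at $x_0$. By \eqref{dQ}, the derivative of $Q(\cdot,y_0)$ equals $\sigma$ at $x_0$ and is less than $\sigma$ on $(x_0,y_0]$. Therefore
\begin{equation}\label{below}
p(x)<p(x_0)+\sigma(x-x_0)\qquad\text{for }x\in(x_0,y_0].
\end{equation}

Suppose that $p$ is not concave. Then it falls below one of its chords, so there is an affine function $\ell$ such that $p-\ell$ has a local minimum at some $x_0\in(0,1)$. The differentiable function $Q(\cdot,y_0)-\ell$ also has a local minimum at $x_0$, so $\ell$ has slope $\sigma$. This contradicts \eqref{below}. Hence $p$ is concave.

If $p$ is differentiable at $x_0$, then $p'(x_0)=\sigma$, because $Q(\cdot,y_0)-p$ has a minimum there. Now \eqref{pprime} follows from $x_0\le y_0\le1$.
\end{proof}

Being continuous and concave, $p$ is absolutely continuous on $[0,1]$, and it is increasing by \eqref{pprime}. We extend $g_\alpha$ to an even function vanishing outside $(-1,1)$. It is concave on $[-1,1]$ and satisfies the conditions stated before Lemma \ref{l:burk}.

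\begin{lemma}\label{l:ver}
For $\kappa(x)=x^\alpha$ and $g=g_\alpha$, we have $\Phi(x,z)\ge0$ for all $x\in[0,1)$ and $z\in\R$. Moreover, $\Phi(x,-y(x))=0$ for $x\in(0,1)$.
\end{lemma}

\begin{proof}
By continuity, we may take $x>0$. There are four cases.

If $z=-y$ with $x\le y\le1$, then $\Phi(x,z)=(x+y)(Q(x,y)-p(x))$. This is non-negative, and it vanishes at $y=y(x)$.

If $z\le-1$, put $h=x-z$. Then $\Phi(x,z)/h=h^{\alpha-1}-g_\alpha(x)/h-p(x)$ increases with $h$. It is non-negative at $z=-1$ by the first case.

If $|z|<x$, then for almost every $s\in(|z|,x)$,
\[
\partial_s\Phi(s,z)=(s-z)\big(\alpha(s-z)^{\alpha-2}-p'(s)\big)\ge0,
\]
by \eqref{pprime} and $0<s-z\le2s$. So $\Phi(x,z)\ge\Phi(|z|,z)$. The latter is zero if $z\ge0$, and is non-negative by the first case if $z<0$.

Finally, let $z\ge x$. Since $\Phi(x,\cdot)$ is increasing on $[1,\infty)$, we may assume that $z\le1$. The function $p$ is concave with $p(0)=0$, hence subadditive. By Lemma \ref{l:ode}(i),
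\[
\Phi(x,z)=(z-x)^\alpha-\int_0^{z-x}\big(p(x+s)-p(x)\big)\,ds\ge(z-x)^\alpha-\int_0^{z-x}p(s)\,ds\ge0.\qedhere
\]
\end{proof}

For $\kappa=\omega$, the special function is explicit. Let $g_*$ be the even function that vanishes outside $(-1,1)$ and is given by
\[
g_*(x)=\begin{cases}1-x_*-x_*^2-x^2,&0\le x\le x_*,\\[1mm](1+x)\log\dfrac2{1+x},&x_*\le x\le1.\end{cases}
\]
By the choice of $x_*$, the two pieces have the same value and the same derivative at $x_*$. The function $p_*=-g_*'$ equals $2x$ on the first piece and $1+\log\frac{1+x}2$ on the second. It increases from $0$ to $1$ on $[0,1]$, with slope at most $2$. In particular, $g_*$ is concave on $[-1,1]$ and $1$-Lipschitz on $\R$.

\begin{lemma}\label{l:ver2}
For $\kappa=\omega$ and $g=g_*$, we have $\Phi(x,z)\ge0$ for all $x\in[0,1)$ and $z\in\R$. Moreover, $\Phi(0,\pm x_*)=0$, and $\Phi(x,-1)=0$ for $x\in[x_*,1)$.
\end{lemma}

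\begin{proof}
Put $h=|z-x|$ and $\Delta=g_*(x)-p_*(x)(z-x)-g_*(z)$. We must show that $\Delta\le h^2$ and $\Delta\le h$.

The function $g_*(z)+z^2$ is convex on $\R$, because $p_*'\le2$ and $g_*'$ jumps upwards at $\pm1$. Comparing it with its tangent at $x$ gives $\Delta\le h^2$.

If $z\ge x$, then $\Delta\le g_*(x)-g_*(z)\le h$. If $z<x$, then $(g_*(x)-g_*(z))/h\le g_*(x)/(1+x)$. This follows from concavity when $z\ge-1$, and from $h\ge1+x$ when $z\le-1$. Thus
\[
\frac\Delta h\le F(x):=p_*(x)+\frac{g_*(x)}{1+x}.
\]
On $[x_*,1]$ we have $F=1$. On $(0,x_*)$ we have $F'=2-p_*/(1+x)-g_*/(1+x)^2\ge0$, since $p_*\le1$ and $g_*\le1$. Hence $F\le1$ and $\Delta\le h$.

Finally, $\Phi(0,\pm x_*)=x_*^2+g_*(x_*)-g_*(0)=0$, and $\Phi(x,-1)=(1+x)(1-F(x))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Inequalities \eqref{m1} and \eqref{m2} follow from Lemma \ref{l:burk}(i), together with Lemmas \ref{l:ver} and \ref{l:ver2}. To prove optimality, it is enough to construct real martingales that reach $\{-1,1\}$ surely and for which $\sum_k\E\,\kappa(|X_k|)$ is arbitrarily close to $g(0)$. We use Markov chains that start at $0$ and are absorbed at $\pm1$. Their moves from a negative state are the reflections of those from the corresponding positive state.

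For \eqref{m1}, let $N\ge2$ and $\eta=1/N$. The first step is $\pm\eta$ with equal probabilities. For $x=j\eta$ with $1\le j<N$, let $\tilde y=\eta\lceil y(x)/\eta\rceil$. By Lemma \ref{l:ode}(ii), $x+\eta\le\tilde y\le1$. From $x$, the chain moves to $-\tilde y$ with probability
\[
\frac{\eta}{x+\tilde y+\eta}\le\frac1{2j},
\]
and to $x+\eta$ otherwise. This is a martingale. Until absorption, $|S_k|$ increases by at least $\eta$ at each step. So $|S_N|=1$, and each level $j\eta<1$ is visited by $|S_k|$ at most once.

By concavity of $g_\alpha$, we have $\Phi(0,\pm\eta)\le\eta^\alpha$ and $\Phi(x,x+\eta)\le\eta^\alpha$. Since $p\le2$, the function $\Phi(x,\cdot)$ is $8$-Lipschitz on $[-1,1]$. It vanishes at $-y(x)$, so $\Phi(x,-\tilde y)\le8\eta$. Lemma \ref{l:burk}(ii) now gives
\[
\sum_{k=1}^N\E|X_k|^\alpha\le g_\alpha(0)+N^{1-\alpha}+\frac4N\sum_{j=1}^{N-1}\frac1j,
\]
and the right side tends to $g_\alpha(0)$ as $N\to\infty$.

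For \eqref{m2}, let $\eta=(1-x_*)/N$. The first step is $\pm x_*$ with equal probabilities. From $x=x_*+j\eta$ with $0\le j<N$, the chain moves to $-1$ with probability $\eta/(1+x+\eta)$, and to $x+\eta$ otherwise. This is a martingale with $|S_{N+1}|=1$. By concavity, $\Phi(x,x+\eta)\le\eta^2$, and by Lemma \ref{l:ver2} the other moves have $\Phi=0$. Hence $\sum_k\E\,\omega(|X_k|)\le g_*(0)+1/N$, where $g_*(0)=1/K_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
Taking $y=1$ in \eqref{ode} gives
\begin{equation}\label{lin}
-\Big(\frac{g_\alpha(x)}{1+x}\Big)'\le(1+x)^{\alpha-2},
\end{equation}
with equality wherever $y(x)=1$. Hence $g_\alpha(0)\le\bar g(0)=(2^{\alpha-1}-1)/(\alpha-1)<1$. This is the lower bound in \eqref{encl}.

Let $x\in[x_\alpha,1)$. For $y\in(x,1)$ we have $\frac{x+y}{1+y}>\frac{2x}{1+x}\ge\vartheta$. So by \eqref{pprime}, for almost every such $y$,
\[
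\partial_y^2\,\Phi(x,-y)=\alpha(\alpha-1)(x+y)^{\alpha-2}-p'(y)\le\alpha(x+y)^{\alpha-2}\Big(\alpha-1-\Big(\frac{x+y}{1+y}\Big)^{2-\alpha}\Big)<0.
\]
The non-negative function $y\mapsto\Phi(x,-y)$ is therefore strictly concave on $[x,1]$, and can vanish only at an end point. Since it vanishes at $y(x)>x$, we get $y(x)=1$. By \eqref{lin}, $g_\alpha=\bar g$ on $[x_\alpha,1]$. Concavity of $p$ now gives
\[
g_\alpha(0)=\bar g(x_\alpha)+\int_0^{x_\alpha}p(s)\,ds\ge\bar g(x_\alpha)+\tfrac12x_\alpha p(x_\alpha),
\]
which is the upper bound in \eqref{encl}. In particular, $\bar g(x_\alpha)\le g_\alpha(0)\le\bar g(0)$. As $\alpha\downarrow1$, we have $x_\alpha\to0$, and both bounds tend to $\log2$.

It remains to compare $K_\alpha$ with $C_\alpha$. Let $D(x)=g_\alpha(x)-(1-x^\alpha)/C_\alpha$; we need $D(0)>0$. At $s=\frac12$, the function in \eqref{pinelis} has the value $\alpha2^{1-\alpha}$ and the non-zero derivative $\alpha(\alpha-2)2^{2-\alpha}$. So $C_\alpha>\alpha2^{1-\alpha}$, and
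\[
D(1)=0,\qquad D'(1)=-2^{\alpha-1}+\alpha/C_\alpha<0.
\]
Let $(a,1)$, with $a\ge0$, be the largest interval ending at $1$ on which $D>0$. Taking $s=x/(x+y)$ in \eqref{pinelis} gives
\[
y^\alpha-x^\alpha+\alpha x^{\alpha-1}(x+y)\le C_\alpha(x+y)^\alpha .
\]
For $x\in(a,1)$ and $y=y(x)$, we combine this with $\Phi(x,-y)=0$ and obtain
\[
D'(x)\le\frac{D(x)-D(y)}{x+y}\le\frac{D(x)}{2x}.
\]
Thus $D(x)/\sqrt x$ is non-increasing on $(a,1)$. So there is $c>0$ such that $D(x)\ge c\sqrt x$ for all $x>a$ close to $a$. If $a>0$, this gives $D(a)>0$, contrary to the choice of $a$. Hence $a=0$. Since $D\in C^1[0,1]$, the bound $D(x)\ge c\sqrt x$ near zero forces $D(0)>0$.
\end{proof}

\end{document}
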